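# Second order asymptotics for additive isotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the least squares estimator of a component of an additive isotone regression model with the oracle estimator that knows the other components. Their difference is an explicit linear statistic of order $n^{-1/2}$ plus a remainder. In regular models the remainder is of order $n^{-2/3}$, up to logarithms, in $L_2$ and at fixed points, and the $L_2$ exponent is optimal. This gives a Gaussian limit for the difference. In the supremum norm over the whole interval the difference is at most $n^{-1/3}$, up to logarithms. It is not $o_P(n^{-1/3})$, even in the interior and with Gaussian errors. The last result corrects the uniform oracle property stated by Mammen and Yu.

## 1. Introduction

The subject of this paper is least squares estimation in additive regression with monotone components and random design. We ask by how much the estimator $\widehat m_j$ of one component differs from the isotonic estimator $\widehat m_j^{OR}$ of a statistician who knows all other components. Our main result is the expansion
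$$\widehat m_j(x)-\widehat m_j^{OR}(x)=\frac1n\sum_{i=1}^n\varepsilon^i\psi_j(x,X^i)+R_j(x),$$
where the kernel $\psi_j$ depends only on the design density. If the slopes of the components are bounded away from zero and infinity and the design density is Lipschitz, then $R_j$ is of order $n^{-2/3}$ up to logarithms, in $L_2$ and pointwise. This is the square of the estimation error.

Stone [16] showed that additive models can be estimated at one-dimensional rates. The stronger statement that an estimator behaves to first order like its oracle version was proved for smoothing methods by Mammen, Linton and Nielsen [11] and by Horowitz, Klemelä and Mammen [10]. For the additive isotone model of Bacchetti [1], the closest work is that of Mammen and Yu [12]. Their Theorem 1 states that $\widehat m_j-\widehat m_j^{OR}$ is $o_P(n^{-1/3})$ uniformly on $[n^{-1/3},1-n^{-1/3}]$, and $o_P(n^{-2/9}(\log n)^c)$ uniformly on $[0,1]$. Cheng [3] considered the model with an additional linear part. Chen and Samworth [2] proved consistency under general shape constraints, and Han and Wellner [7] obtained risk bounds for one component under a product design. On a Cartesian grid the two estimators agree up to a constant, see Guntuboyina and Sen [6], and Ren [14] uses this to develop inference for such designs. Ren also points out that the argument of [12] uses a bound on the fitted components for which a complete proof was lacking. We know of no second order result for random designs.

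We go beyond Theorem 1 of [12] in three ways. First, we identify the leading term of the difference and its limit law, with an optimal remainder. Second, we reduce the bound on $[0,1]$ from $n^{-2/9}$ to $n^{-1/3}$, up to logarithms. Third, we show that this exponent cannot be improved, and that the uniform $o_P(n^{-1/3})$ statement is false. The oracle fit can have blocks that consist of one observation, and on such a block the errors of the other components are not averaged. The pointwise oracle property, and hence the transfer of limit laws in [12], is correct and follows from our theorem.

The proof constructs an approximate solution of the least squares problem from the $d$ oracle fits. Its main step shows that the error of one oracle fit, read in the order of another covariate, cancels like independent noise. Several ingredients have precedents. The integral equation for $\psi$ is of the type used in [11, 12]. Approximating smooth functions by functions of the estimator is familiar from the theory of smooth functionals, see Groeneboom and Wellner [5]. Meyer and Woodroofe [13] bounded the number of blocks for Gaussian errors, and our inequality (12) is related to the contraction properties in Yang and Barber [17].

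The expansion is stated in Section 2 and the lower bounds in Section 3. The Appendix contains the proofs.

## 2. An expansion for additive isotone regression

Let $d\ge2$ be fixed. We observe i.i.d. copies $(X^i,Y^i)$, $i=1,\dots,n$, of $(X,Y)$, where
$$Y=m_0+m_1(X_1)+\dots+m_d(X_d)+\varepsilon,\qquad \int_0^1m_j=0.\tag{1}$$
Let $(\widehat m_0,\dots,\widehat m_d)$ be any minimizer of
$$\sum_{i=1}^n\big(Y^i-f_0-f_1(X_1^i)-\dots-f_d(X_d^i)\big)^2\tag{2}$$
over constants $f_0$ and nondecreasing $f_j$ with $\int f_j=0$. The oracle estimator $\widehat m_j^{OR}$ is obtained by fixing $f_l=m_l$ for $l\notin\{0,j\}$. As in [12], estimators are right continuous step functions with jumps at design points. The *step* of observation $i$ in coordinate $j$ runs from $X_j^i$ to the next design point. The first and last steps are extended to $0$ and $1$.

In the following conditions and throughout, $c$ and $C$ are positive constants that may change from line to line.

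(B1) The $m_j$ are nondecreasing and Lipschitz. For some $\gamma\in[1,\infty]$ they satisfy $m_j(v)-m_j(u)\ge c(v-u)^\gamma$ for $u<v$. The value $\gamma=\infty$ means that no lower bound is imposed.

(B2) $X$ has a density $p$ on $[0,1]^d$ with $c\le p\le C$. Its bivariate marginals $p_{jl}$ are Hölder continuous with exponent $\rho\in(0,1]$.

(B3) Almost surely, $E(\varepsilon|X)=0$, $E(e^{c|\varepsilon|}|X)\le C$ and $E(\varepsilon^2|X)\ge\sigma_0^2>0$.

Apart from the lower bound on the variance, these conditions are implied by (A1)–(A3) of [12].

Let $p_j$ be the density of $X_j$ and put $K_{jl}(u,v)=p_{jl}(u,v)/(p_j(u)p_l(v))$. For $z\in[0,1]^d$ let $\psi(x,z)=\psi_0(z)+\sum_j\psi_j(x_j,z)$, with $\int\psi_j(u,z)\,du=0$, be the additive function that solves
$$E\big(\psi(X,z)\,|\,X_j=u\big)=-\sum_{l\ne j}K_{jl}(u,z_l),\qquad j=1,\dots,d.\tag{3}$$
The solution exists and is unique. Indeed, by (B2) the additive functions form a closed subspace of $L_2(p)$, and the norm of an additive function controls the norms of its normalized components. The right side of (3) has $p_j$-mean $1-d$ for every $j$. Hence $\sum_jf_j\mapsto-\sum_j\sum_{l\ne j}Ef_j(X_j)K_{jl}(X_j,z_l)$ is a well defined bounded functional, and (3) says that $\psi(\cdot,z)$ is its Riesz representer. Written out, (3) reads
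$$\psi_j(u,z)=-\psi_0(z)-\sum_{l\ne j}\Big[K_{jl}(u,z_l)+\int K_{jl}(u,v)\psi_l(v,z)p_l(v)\,dv\Big].\tag{4}$$
Thus $\psi_j$ is bounded, continuous, and $\rho$-Hölder in $u$ uniformly in $z$. Define
$$g_j(u)=\frac1n\sum_{i=1}^n\varepsilon^i\psi_j(u,X^i),\qquad R_j=\widehat m_j-\widehat m_j^{OR}-g_j,\tag{5}$$
$$h_n=n^{-1/(2\gamma+1)},\qquad r_n=\begin{cases}n^{-(1+\rho)/3},&\rho\le1/2,\\ n^{-1/2}h_n^{\rho-1/2},&\rho>1/2.\end{cases}\tag{6}$$
We always have $r_n\ge n^{-2/3}$, with equality in the *regular case* $\gamma=\rho=1$. Also, $r_n$ is always smaller than $n^{-1/3}$ by a power of $n$.

We write $U\preceq V$ if, for some $C$ and with probability tending to one, $U\le(\log n)^CV$ holds simultaneously for all values of the free variables and all minimizers of (2). Norms $\|\cdot\|_q$ refer to Lebesgue measure on $[0,1]$. Let $\operatorname{dist}_j(x)$ be the distance from $x$ to the set consisting of $0$, $1$ and the jump points of $\widehat m_j^{OR}$.

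**Theorem 1.** *Under (B1)–(B3) we have $\|g_j\|_\infty\preceq n^{-1/2}$ and*
$$\|R_j\|_2\preceq r_n,\tag{7}$$
$$|R_j(x)|\preceq r_n+\frac1{n\operatorname{dist}_j(x)}\qquad(0\le x\le1),\tag{8}$$
$$\sup_{0\le x\le1}|\widehat m_j(x)-\widehat m_j^{OR}(x)|\preceq n^{-1/3}.\tag{9}$$
*At each fixed $x\in(0,1)$ we have $|R_j(x)|\preceq r_n$.*

In particular, any limit law of $n^{1/3}(\widehat m_j^{OR}(x)-m_j(x))$ at an interior point carries over to $\widehat m_j(x)$. In the regular case, interpolation between (7) and (9) gives
$$\|R_j\|_q\preceq n^{-1/3-2/(3q)},\qquad 2\le q\le\infty.\tag{10}$$

**Corollary 1.** *Assume (B1)–(B3) with $\gamma<\infty$ and $\rho>1/2$. Then the processes $\sqrt n(\widehat m_j-\widehat m_j^{OR})$, $j=1,\dots,d$, converge jointly in distribution, in $L_2[0,1]$ and at any finite set of interior points. The limits $\mathbb G_j$ are centered Gaussian with*
$$E\,\mathbb G_j(u)\mathbb G_l(v)=E\big[\varepsilon^2\psi_j(u,X)\psi_l(v,X)\big].$$
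*The process $\mathbb G_j$ vanishes identically if and only if $X_j$ and $X_l$ are independent for each $l\ne j$. In the regular case the convergence holds in $L_q[0,1]$ for every $1\le q<4$.*

So in the regular case there are two possibilities. If $X_j$ is dependent on some other covariate, the $L_2$ distance to the oracle has exact order $n^{-1/2}$, with no logarithmic factor. Otherwise it is $\preceq n^{-2/3}$.

## 3. Lower bounds for additive isotone regression

The next result measures the set on which the two estimators differ to first order.

**Theorem 2.** *Assume (B1)–(B3) with $\gamma=1$. Let $\varepsilon$ be independent of $X$, and suppose that $P(|\varepsilon|\le t)\ge ct^\nu$ for small $t>0$, where $0\le\nu\le1$. Then there is $c_0>0$ such that, for all large $n$, with probability at least $c_0$ the set*
$$\Big\{x\in[\tfrac15,\tfrac45]:\ \max_j|\widehat m_j(x)-\widehat m_j^{OR}(x)|\ge c_0n^{-1/3}\Big\}$$
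*has Lebesgue measure at least $c_0n^{-(2+\nu)/3}$.*

Gaussian errors satisfy the condition with $\nu=1$. Hence the exponent in (9) is optimal, and the first assertion of Theorem 1 in [12] fails. An explicit counterexample is $d=2$ with uniform design, $m_j(x)=x-1/2$ and standard normal errors. The discrepancies found in the proof occur at design points, so they are not caused by interpolation. The difficulty in [12] lies in display (21) of that paper, which asserts that two bracketing estimators are close uniformly, and thus also next to jumps.

Errors with an atom at zero satisfy the condition with $\nu=0$. Since $\|g_j\|_\infty\preceq n^{-1/2}$, we then have $\max_j\|R_j\|_q\ge cn^{-1/3-2/(3q)}$ with probability bounded away from zero. So every exponent in (10) is optimal under our assumptions, including $n^{-2/3}$ for $q=2$. For these errors the convergence in Corollary 1 fails in $L_4$. The rescaled difference exceeds $c_0n^{1/6}$ on a set of measure $c_0n^{-2/3}$, whereas fourth powers are uniformly integrable on compact subsets of $L_4$.

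We do not claim that the logarithmic factors are sharp, or that $r_n$ is sharp outside the regular case.

## Appendix: Proofs

### A.1. Proof of Theorem 1

We fix some conventions and then prove seven lemmas.

Put $B=(\log n)^2$ and $M=\lceil n^{2/3}\rceil$. The symbol $\lambda_n$ denotes a power of $\log n$ that may change from line to line. An event is *very likely* if its failure probability decays faster than any power of $n$. All such bounds below are uniform, so we may intersect polynomially many of these events. We write $P_n$ for the empirical measure and $P$ for its expectation.

A *$j$-run* is a set of observations that are consecutive in the order of $X_j$. For a vector $v$ put $v(J)=\sum_{i\in J}v_i$ and $\bar v(J)=v(J)/|J|$. Functions are identified with their vectors of values at the observations. When the coordinate is fixed we label observations by rank and write runs as $[u,v]$. Isotonic regression in the order of $X_j$ is denoted by $\operatorname{Iso}_j$.

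Let $\theta=\operatorname{Iso}(y)$ and $\eta=y-\theta$. The *blocks* of $\theta$ are the maximal runs on which it is constant. It is classical [15] that
$$\theta_i=\max_{u\le i}\min_{v\ge i}\bar y[u,v],\qquad \eta[1,t]\ge0,\ \text{ with equality if $t$ ends a block.}\tag{11}$$
So $\eta$ is orthogonal to vectors that are constant on blocks, and has nonpositive inner product with nondecreasing vectors. Let $\tilde\theta$ be nondecreasing and constant on the blocks of $\theta$, and let $i$ lie in the block $[t_1,t_2]$. Then for any vector $\zeta$,
$$\min_{v\ge i}\bar\zeta[t_1,v]\le\operatorname{Iso}(\tilde\theta+\eta+\zeta)_i-\tilde\theta_i\le\max_{u\le i}\bar\zeta[u,t_2].\tag{12}$$
For the upper bound take $v=t_2$ in the max-min formula and use $\eta[u,t_2]\le0$. For the lower bound take $u=t_1$. The same two choices show that $\theta_i$ does not change if the data are restricted to a run containing $[t_1,t_2]$.

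Define
$$\theta_j=\operatorname{Iso}_j(m_j+\varepsilon),\qquad e_j=\theta_j-m_j,\qquad\eta_j=\varepsilon-e_j,\qquad\widehat f=\widehat m_0+\sum_j\widehat m_j.$$
Then $\widehat m_j^{OR}=\theta_j-\int\theta_j$. Minimizing (2) in one component and the constant gives
$$\widehat m_j=\operatorname{Iso}_j(Y-\widehat f+\widehat m_j).\tag{13}$$

By Bernstein's inequality, $|\sum a_i\varepsilon^i|\le B(\sum a_i^2)^{1/2}$ is very likely for any weights $a_i$ that depend only on the design. In particular, the event $\Omega$ that $|\varepsilon(J)|\le B|J|^{1/2}$ for all runs is very likely. It is also very likely that for all intervals $I\subset[0,1]$,
$$cn|I|-B\le\#\{i:X_j^i\in I\}\le Cn|I|+B.\tag{14}$$
Conditional statements refer to designs that satisfy (14) in the coordinate under discussion. The ordered values $\mu_i$ of $m_j$ then increase by at most $Cn^{-1/3}$ over $M$ ranks.

For a function $b\ge0$ of $X$ let $b^*(i)$ be the maximum of $\bar b(J)$ over $j$-runs $J\ni i$. Bounding this maximum by a sum over dyadic lengths gives
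$$E(b(X)|X_j)\le\beta\quad\Longrightarrow\quad E\big(b^*(i)\,|\,X_j^1,\dots,X_j^n\big)\le C\beta\log n.\tag{15}$$
Finally, $V(f)$ is the sum of the supremum norm and the total variation of $f$.

**Lemma 3.** *(a) For $l\ne j$, all $j$-runs $J$ and all $f$ of bounded variation,*
$$\sum_{i\in J}|f(X_l^i)|\preceq|J|\,\|f\|_1+V(f).$$
*(b) Let $f=f_0+\sum_jf_j$ with $\int f_j=0$, $V(f_j)\le V$ and $\|f_j\|_\infty\le S$, where $V/n\le S\le V$. Put $Q^2=f_0^2+\sum_j\|f_j\|_2^2$. Simultaneously for all such $f$, $S$ and $V$,*
$$Q^2\preceq P_nf^2+VS/n,\qquad P_nf_j^2\preceq Q^2+VS/n.$$

*Proof.* If $A$ and $A'$ are unions of $N$ and $N'$ intervals, then
$$|(P_n-P)(X_j\in A,X_l\in A')|\preceq\sqrt{(N+N')|A||A'|/n}+(N+N')/n.$$
For endpoints in $\mathbb Z/n$ this follows from Bernstein's inequality and a union bound over at most $n^{C(N+N')}$ pairs. The general case follows by inner and outer approximation.

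For $f\ge0$ the set $\{f>a\}$ is a union of $N(a)$ intervals, where $\int_0^\infty N(a)\,da\le V(f)$. Integrate the last display over the levels of two functions $f$ and $\varphi$, treating positive and negative parts separately. The Cauchy–Schwarz inequality gives
$$|(P_n-P)f(X_j)\varphi(X_l)|\preceq\sqrt{\kappa\|f\|_1\|\varphi\|_1}+\kappa,\qquad \kappa=\frac{V(f)\|\varphi\|_\infty+V(\varphi)\|f\|_\infty}{n}.\tag{16}$$
Claim (a) follows from (14) and from (16) for the pair $(1_I,|f|)$, where $I$ is the interval spanned by $J$.

For (b), apply (16) to the pairs $(f_j,f_l)$, $(f_j^2,1)$ and $(f_j,1)$. For every term in the expansion of $f^2$, the deviation of $P_n$ from $P$ is then $\preceq Q\sqrt{VS/n}+VS/n$. By (B2), $Pf^2\ge cQ^2$ and $Pf_j^2\le CQ^2$. This proves (b). □

The next lemma includes the bound on the fitted components mentioned in the introduction. Put $\omega(u)=\min(u,1-u)$ and $s(u)=\max\{n^{-1/3},(1+n\omega(u))^{-1/2}\}$, and let $\Delta_j=\widehat m_j-m_j$ for $0\le j\le d$.

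**Lemma 4.** *We have $|\Delta_0|\preceq n^{-1/3}$, and $|\Delta_j(u)|+|e_j(u)|\preceq s(u)$ for $j\ge1$ and $0\le u\le1$.*

*Proof.* Let $\Delta=\sum_{j\ge0}\Delta_j$, $Q^2=\Delta_0^2+\sum_{j\ge1}\|\Delta_j\|_2^2$ and $V=1+\max_{j\ge1}V(\Delta_j)$. Monotonicity gives $|\widehat m_l(u)|\le\|\widehat m_l\|_2\,\omega(u)^{-1/2}$, so $|\Delta_l(u)|\le C(1+Q)\omega(u)^{-1/2}$.

By (13), the extreme values of $\widehat m_j$ are averages of $m_j+\varepsilon-\Delta_0-\sum_{l\ne j}\Delta_l$ over an initial and a final $j$-run. By (15) and Markov's inequality, all averages of $\omega(X_l)^{-1/2}$ over such runs are $\preceq1$. Hence $V\preceq1+Q$.

The projection inequality gives $P_n\Delta^2\le P_n\varepsilon\Delta$, so $P_n\Delta^2\le P_n\varepsilon^2\preceq1$. Lemma 3(b) yields $Q^2\preceq1+(1+Q)^2/n$. Therefore $Q\preceq1$ and $V\preceq1$.

On $\Omega$, the sum of the errors over $N$ disjoint runs with $k$ members in total is at most $B\sqrt{Nk}$ in absolute value. Integrating over levels and using Lemma 3(a) gives
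$$|P_n\varepsilon\Delta_j|\preceq(P_n|\Delta_j|/n)^{1/2}\preceq(Q/n)^{1/2}+1/n.$$
Also $|\Delta_0P_n\varepsilon|\preceq Qn^{-1/2}$. Now Lemma 3(b) gives $Q^2\preceq(Q/n)^{1/2}+1/n$, so $Q\preceq n^{-1/3}$.

By Lemma 3(a), the average of $\varepsilon-\Delta_0-\sum_{l\ne j}\Delta_l$ over any $j$-run $J$ is therefore $\preceq|J|^{-1/2}+n^{-1/3}$ in absolute value. At rank $i$ put $k=\min(i,n+1-i,M)$. Taking $v=i+k-1$ or $u=i-k+1$ in the max-min formula gives $|\Delta_j|\preceq k^{-1/2}$ on the step of $i$. By (14), $k^{-1/2}\preceq s(u)$ on this step. The same argument applies to $e_j$. □

We next show that block ends are unlikely at any given rank. Fix $j$ and put $y_i=\mu_i+\varepsilon_i$. Call $t\in\{1,\dots,n-1\}$ a *near cut* if there is a real number $a$ with
$$(y-a)[u,t]\le2B\ \text{ for all }u\le t,\qquad(y-a)[t+1,v]\ge-2B\ \text{ for all }v>t.$$
Suppose that $y'$ differs from $y$ in at most one entry, and there by at most $2B$. If $t<n$ ends a block of $\operatorname{Iso}(y')$, then $t$ is a near cut. This follows from (11) with $a=\operatorname{Iso}(y')_t$.

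**Lemma 5.** *Given the design, or given only $X_j^1,\dots,X_j^n$, the probability that $t$ is a near cut is at most $\lambda_n/\min(t,n-t,M)$.*

*Proof.* Let $k=\min(t,n-t,M)$. On $\Omega$, the two inequalities for runs of length $k$ force $|a-\mu_i|\le\alpha:=CBk^{-1/2}$ for $t-k<i\le t+k$. On $\Omega$ a near cut therefore implies
$$\varepsilon[t-r+1,t]\le2B+\alpha r\quad(r\le k),\qquad-\varepsilon[t+1,t+r]\le2B+\alpha r\quad(r\le k).$$
These two events are independent. It suffices to bound the probability of each by $\lambda_nk^{-1/2}$.

Let $S_r$ be the partial sums concerned, and put $Z_r=2B+\alpha r-S_r$ and $H=\sigma_0^2/(4\alpha)$. If $H<4B$, then $k\le\lambda_n$ and the bound is trivial. Otherwise let $\tau$ be the exit time of $Z$ from $[0,H]$, capped at $k$, and put $F(z)=z(2H-z)$. For $z\in[0,H]$,
$$EF(z+\alpha\pm\varepsilon_i)-F(z)\le2\alpha H-\sigma_0^2=-\sigma_0^2/2.$$
Optional stopping gives $EF(Z_\tau)+\sigma_0^2E\tau/2\le4BH$.

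If all $|\varepsilon_i|\le B$, then $-B\le Z_\tau\le H+2B$. In that case $F(Z_\tau)\ge-3BH$, and $F(Z_\tau)\ge H^2/2$ if $Z_\tau>H$. By (B3) the complementary event contributes $o(1)$ to the expectation. Hence $H^2P(Z_\tau>H)+E\tau\le CBH$, and
$$P(Z_r\ge0\text{ for all }r\le k)\le P(Z_\tau>H)+E\tau/k\le C(B/H+BH/k)\le\lambda_nk^{-1/2}.\qquad\square$$

Let $\mathcal E_j$ be the set of first and last members of blocks of $\theta_j$. By Lemma 5, given the design, $i\in\mathcal E_j$ has probability at most $\lambda_n/\min(i,n+1-i,M)$. These bounds sum to at most $\lambda_nn^{1/3}$. With (15) and Markov's inequality we get, for a given nonrandom $b\ge0$,
$$E(b(X)|X_j)\le\beta\quad\Longrightarrow\quad\sum_{i\in\mathcal E_j}b^*(i)\preceq n^{1/3}\beta.\tag{17}$$
Taking $b=1$ shows that $\theta_j$ has $\preceq n^{1/3}$ blocks. To treat observations near the boundary in another coordinate, put
$$b_j(x)=\sum_{l\ne j}s(x_l)1\{\omega(x_l)\le Bn^{-1/3}\},\qquad\beta_j=n^{-2/3}+b_j^2.$$
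Integration gives $E(b_j|X_j)\le\lambda_nn^{-2/3}$ and $E(b_j^2|X_j)\le\lambda_n/n$. Therefore
$$P_nb_j\preceq n^{-2/3},\qquad P_nb_j^2\preceq n^{-1},\qquad\sum_{i\in\mathcal E_j}\big(b_j^*(i)+\beta_j^*(i)\big)\preceq n^{-1/3}.\tag{18}$$

**Lemma 6.** *The bound (9) holds.*

*Proof.* By (13), $\widehat m_j=\operatorname{Iso}_j(\theta_j+\eta_j+\zeta)$ with $\zeta=-\Delta_0-\sum_{l\ne j}\Delta_l$. Lemma 4 gives $|\zeta|\preceq n^{-1/3}+b_j$. Every run in (12) contains a member of $\mathcal E_j$, so (18) gives $\|\widehat m_j-\theta_j\|_\infty\preceq n^{-1/3}$. Finally, $|\int\theta_j|=|\int e_j|\preceq n^{-1/3}$ by Lemma 4. □

**Lemma 7.** *(a) If $J$ is a union of consecutive blocks on which $\theta_j$ varies by at most $\lambda_nn^{-1/2}$, then $|J|\preceq nh_n$.*

*(b) Simultaneously over any nonrandom family of at most $n^C$ functions $\varphi$ with $\rho$-Hölder constant at most $C$, we have $|P_n\varphi(X_j)\eta_j|\preceq r_n$.*

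*Proof.* (a) We may assume $\gamma<\infty$ and $|J|\ge nh_n$. Let $J_1$ and $J_3$ be the first and last thirds of $J$. By (11), $\eta_j(J_1)\ge0\ge\eta_j(J_3)$. Since $m_j=\theta_j+\eta_j-\varepsilon$,
$$c(|J|/n)^\gamma\le\bar m_j(J_3)-\bar m_j(J_1)\preceq|J|^{-1/2}.$$
This gives the claim.

(b) Let $J$ be a block. On $J$ the vector $e_j$ is nonincreasing, so it is positive on an initial part $J_+$ and nonpositive on the rest $J_-$. By (11), $e_j(J_+)\le\varepsilon(J_+)$ and $e_j(J_-)\ge\varepsilon(J_-)$. Hence $\sum_J|e_j|\le2B|J|^{1/2}$ on $\Omega$.

Let $\varphi_J$ be the value of $\varphi$ at the first member of $J$, so that $|\varphi-\varphi_J|\preceq(|J|/n)^\rho$ on $J$. Use $\eta_j(J)=0$, and apply Bernstein's inequality simultaneously to all runs and all $\varphi$. This gives
$$\Big|\sum_J\varphi\eta_j\Big|=\Big|\sum_J(\varphi-\varphi_J)(\varepsilon-e_j)\Big|\preceq|J|^{1/2}(|J|/n)^\rho.$$
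So $|P_n\varphi\eta_j|\preceq n^{-1/2}\sum_J(|J|/n)^{\rho+1/2}$, where the sum runs over blocks. For $\rho>1/2$ the sum is $\preceq h_n^{\rho-1/2}$ by (a). For $\rho\le1/2$ it is $\preceq n^{(1/2-\rho)/3}$, by concavity and the bound on the number of blocks. □

The following lemma is the main step. The weights $w_i$ in it may depend on the errors, so it cannot be proved by conditioning on $e_l$.

**Lemma 8.** *Let $l\ne j$, let $I$ be a fixed interval, and label observations by their rank in $X_l$. Put $\varphi_{l,I}(u)=P(X_j\in I|X_l=u)$ and $w_i=1_I(X_j^i)-\varphi_{l,I}(X_l^i)$. Then, uniformly in $I$, it is very likely that*
$$\Big|\sum_{M<i\le n-M}w_i\,e_l(X_l^i)\Big|\le\lambda_n\Big(n^{-1/3}\big(1+\sqrt{n|I|}\big)+n^{1/3}|I|\Big).$$

*Proof.* Condition on $X_l^1,\dots,X_l^n$, drop the index $l$, and call the sum $T$. The pairs $(w_i,\varepsilon_i)$ are independent, with $Ew_i=0$, $|w_i|\le1$ and $E|w_i|\le C|I|$. Call the ranks $M<i\le n-M$ *inner*.

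*The mean.* Let $i$ be inner, and let $\theta_i(z)$ be the fit at $i$ when $\varepsilon_i$ is replaced by $z$. This function is independent of $(w_i,\varepsilon_i)$. It is continuous and piecewise linear, and its slope is the reciprocal of the size of the block containing $i$.

Suppose $|z|\le B$ and $|\varepsilon_i|\le B$. If that block ends at $i+r$ with $r\le M/2$, then $i+r$ is a near cut of the original data. So the slope is at most
$$U_i=\frac2M+\sum_{0\le r\le M/2}\frac{1\{i+r\text{ is a near cut}\}}{r+1}.$$
By Lemma 5, $EU_i\le\lambda_n/M$. The variable $\theta_i(B)-\theta_i(-B)$ is at most $2BU_i$ on the event $|\varepsilon_i|\le B$, and it is independent of this event. Its mean is therefore at most $\lambda_n/M$. Since $Ew_i(\theta_i(0)-\mu_i)=0$,
$$|Ew_ie_i|\le E|w_i|\;E\big(\theta_i(B)-\theta_i(-B)\big)+E|\varepsilon_i|1\{|\varepsilon_i|>B\}.$$
Summing gives $|ET|\le\lambda_nn^{1/3}|I|+O(1/n)$.

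*The fluctuation.* Put $\delta=2Bn^{-1/3}$. On $\Omega$, the max-min formula gives $|e_i|\le\delta$ at inner ranks. So two inner ranks in the same block have $\mu$-values within $2\delta$. If a block contains an inner rank and a rank $i'$ that is not inner, it also contains the inner rank nearest to $i'$, whose $\mu$-value is within $\delta$ of $\mu_{i'}$. Thus on $\Omega$ every member $i'$ of the block of an inner rank $i$ satisfies $|\mu_{i'}-\mu_i|\le3\delta$.

For integers $k$ define the runs
$$J_k=\{i\text{ inner}:k\delta\le\mu_i<(k+1)\delta\},\qquad J_k'=\{i:(k-3)\delta\le\mu_i<(k+4)\delta\}.$$
If $J_k\neq\emptyset$, let $\theta^{(k)}$ be the isotonic fit to the data in $J_k'$, clipped to $[(k-1)\delta,(k+2)\delta]$. Put $T_k=\sum_{i\in J_k}w_i(\theta_i^{(k)}-\mu_i)$. By the remark after (12), $T=\sum_kT_k$ on $\Omega$. The $T_k$ with $k$ in a fixed residue class modulo $7$ are independent.

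Summation by parts gives $|T_k|\le6\delta W_k$, where $W_k$ is the largest absolute partial sum of $w$ along $J_k$. Doob's inequality yields $\sum_kET_k^2\le C\delta^2n|I|$. By Bernstein's inequality it is very likely that all $|T_k|\le t_n:=6\delta B(1+\sqrt{n|I|})$.

Put $T'=\sum_kT_k1\{|T_k|\le t_n\}$. Bernstein's inequality in each residue class shows that $|T'-ET'|\le CBt_n$ is very likely. It is also very likely that $T=T'$. Both variables are bounded by $n^C(1+\max_i|\varepsilon_i|)$, so $|ET-ET'|=O(1/n)$. This proves the lemma. □

We now construct the approximate solution. Let $g=g_0+\sum_jg_j$, where $g_0=n^{-1}\sum_i\varepsilon^i\psi_0(X^i)$. Bernstein's inequality on a polynomially fine grid, together with the Hölder property of $\psi_j$, gives
$$|g_0|+\|g_j\|_\infty\preceq n^{-1/2},\qquad|g_j(u)-g_j(v)|\preceq n^{-1/2}|u-v|^\rho+n^{-1}.\tag{19}$$
The function $\theta_j+g_j$ need not be monotone. We therefore put
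$$\tilde g_j(u)=\min_{1\le k\le n}\big\{g_j(X_j^k)+|\theta_j(u)-\theta_j(X_j^k)|\big\},\qquad\tilde\theta_j=\theta_j+\tilde g_j.$$
Since $\tilde g_j$ is a $1$-Lipschitz function of $\theta_j$, the function $\tilde\theta_j$ is nondecreasing and constant on the blocks of $\theta_j$.

At a design point $u$, a minimizing $k$ satisfies $g_j(X_j^k)\le\tilde g_j(u)\le g_j(u)$ and $|\theta_j(u)-\theta_j(X_j^k)|\le2\|g_j\|_\infty$. Lemma 7(a) gives $|u-X_j^k|\preceq h_n$. By (14) and (19),
$$\|\tilde g_j-g_j\|_\infty\preceq n^{-1/2}h_n^\rho\le r_n.\tag{20}$$
Put $\tilde f=m_0+g_0+\sum_j\tilde\theta_j$. For every $j$,
$$Y-\tilde f=\eta_j-\xi_j,\qquad\text{where }\ \xi_j=g_0+\sum_l\tilde g_l+\sum_{l\ne j}e_l.\tag{21}$$

**Lemma 9.** *For all $j$-runs $J$,*
$$|\xi_j(J)|\preceq\beta_j(J)^{1/2}+|J|r_n\preceq1+|J|r_n.$$

*Proof.* With probability tending to one, each $j$-run has the form $J=\{i:X_j^i\in I\}$ for an interval $I$ of positive length with endpoints in $n^{-3}\mathbb Z$. There are polynomially many such intervals, and $n|I|\preceq|J|$. By (20) we may replace $g_0+\sum_l\tilde g_l$ by $g$.

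Put $H_I(z)=n(P_n-P)1_I(X_j)\psi(X,z)$. Bernstein's inequality, given $X^k$, shows that $|H_I(X^k)|\preceq1+\sqrt{n|I|}$ for all $k$ and $I$. A second application, given the design, yields
$$|g(J)-nP1_I(X_j)g|=\Big|\frac1n\sum_k\varepsilon^kH_I(X^k)\Big|\preceq n^{-1/2}|J|^{1/2}.$$
By (3), $nP1_I(X_j)g=-\sum_{l\ne j}nP_n\varphi_{l,I}(X_l)\varepsilon$. In the notation of Lemma 8,
$$e_l(J)-nP_n\varphi_{l,I}(X_l)\varepsilon=\sum_{i=1}^nw_ie_l(X_l^i)-nP_n\varphi_{l,I}(X_l)\eta_l.$$
The functions $\varphi_{l,I}/|I|$ have bounded $\rho$-Hölder constants, so by Lemma 7(b) the last term is $\preceq|J|r_n$ in absolute value. By Lemma 8, the inner ranks contribute $\preceq n^{-1/3}|J|^{1/2}+n^{-2/3}|J|$ to the sum.

At the other ranks, $|e_l|\preceq b_j$ by Lemma 4, and $|w_i|\le1_J(i)+C|I|$. By (18) these ranks contribute $\preceq b_j(J)+n^{-2/3}|J|$. Apply Lemma 3(a) to each summand of $b_j$, truncated at the level $\max_Jb_j$. This gives
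$$b_j(J)\preceq n^{-2/3}|J|+\max_Jb_j.$$
Both $\max_Jb_j$ and $n^{-1/3}|J|^{1/2}$ are at most $\beta_j(J)^{1/2}$, which proves the first bound. The second follows from $\beta_j(J)\preceq1+n^{-2/3}|J|$, see (18). □

*Proof of Theorem 1.* Write $D=\widehat f-\tilde f=D_0+\sum_jD_j$, where
$$D_j=\widehat m_j-\tilde\theta_j+\int\tilde\theta_j,\qquad D_0=\widehat m_0-m_0-g_0-\sum_j\int\tilde\theta_j.$$
Let $Q^2=D_0^2+\sum_j\|D_j\|_2^2$. By (20) and $\int g_j=0$ we have $\|R_j-D_j\|_\infty\preceq r_n$. By Lemmas 4 and 6, $V(D_j)\preceq1$ and $\|D_j\|_\infty\preceq n^{-1/3}$.

Since $\tilde f$ is feasible in (2), $P_n(Y-\widehat f)D\ge0$. By (11), $P_n\eta_1=0$ and $P_n\eta_jD_j=P_n\eta_j\widehat m_j\le0$. So (21) gives
$$P_nD^2\le P_n(Y-\tilde f)D\le|D_0P_n\xi_1|+\sum_j|P_n\xi_jD_j|.\tag{22}$$
By Lemma 9, $|P_n\xi_1|\preceq r_n$.

For a block $J=[t_1,t_2]$ of $\theta_j$, let $A_J$ be the maximum of $|\xi_j(J')|/|J'|^{1/2}$ over initial and final parts $J'$ of $J$. Lemma 9 gives $A_J^2\preceq\beta_j^*(t_1)+\beta_j^*(t_2)+|J|r_n^2$. By (18),
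$$\sum_JA_J^2\preceq n^{-1/3}+nr_n^2\le2nr_n^2.$$
On $J$ the vector $D_j$ is nondecreasing, so the level sets of its positive and negative parts are final and initial parts of $J$. Let $v_1\ge v_2\ge\dots\ge0$ be the values of one of these two parts. Integration over levels bounds its inner product with $\xi_j$ by
$$A_J\sum_k(\sqrt k-\sqrt{k-1})v_k\le CA_J\Big(\log n\sum_kv_k^2\Big)^{1/2}.$$
Summing over blocks with the Cauchy–Schwarz inequality gives $|P_n\xi_jD_j|\preceq r_n(P_nD_j^2)^{1/2}$. Lemma 3(b) applies with $VS/n\preceq n^{-4/3}$, and turns (22) into
$$Q^2\preceq r_n(Q+n^{-2/3})+n^{-4/3}.$$
Hence $Q\preceq r_n$, which proves (7).

By (13) and (21), $\tilde\theta_j+D_j=\operatorname{Iso}_j(\tilde\theta_j+\eta_j+\zeta)$ with $\zeta=-\xi_j-D_0-\sum_{l\ne j}D_l$. Lemmas 3(a) and 9 give $|\zeta(J)|\preceq1+|J|r_n$ for all $j$-runs. For $i$ in the block $[t_1,t_2]$ put $k(i)=1+\min(i-t_1,t_2-i)$. By (12), $|D_j|\preceq r_n+1/k(i)$ on the step of $i$. For $x$ in this step, (14) gives $n\operatorname{dist}_j(x)\preceq k(i)$. This proves (8).

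For fixed $x\in(0,1)$, the rank $i$ whose step contains $x$ depends only on the design, and $\min(i,n-i)\ge cn$. By Lemma 5, $P(k(i)\le k\mid\text{design})\le\lambda_nk/M$ for $k\le M$. Hence $1/k(i)\preceq n^{-2/3}\le r_n$, and $|R_j(x)|\preceq r_n$. The remaining claims are Lemma 6 and (19). □

### A.2. Proof of Corollary 1

Under the stated conditions, $r_n$ is smaller than $n^{-1/2}$ by a power of $n$. In the regular case the same holds for the bound (10) when $q<4$. The convergence statements thus follow from the central limit theorem for $(g_1,\dots,g_d)$. This theorem holds for square integrable i.i.d. summands in $L_q$, $2\le q<\infty$, see [9].

By (B3) and continuity, $\mathbb G_j\equiv0$ if and only if $\psi_j\equiv0$. If $K_{jl}\equiv1$ for all $l\ne j$, then (4) shows that $\psi_j(\cdot,z)$ is constant, and hence zero.

Conversely, suppose $\psi_j\equiv0$. On tuples $f=(f_1,\dots,f_d)$ with $f_l\in L_2(p_l)$ and $Ef_l(X_l)=0$, define $(Tf)_k=E(\sum_lf_l(X_l)|X_k)$. By (B2), $\langle Tf,f\rangle=E(\sum_lf_l)^2\ge c\sum_lEf_l^2$, so $T$ is invertible.

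Multiply $\psi(\cdot,z)$ by $\sum_lf_l(z_l)$ and integrate against $\prod_lp_l(z_l)\,dz$. By (3), the resulting additive function has conditional means $f-Tf$. Its centered components are therefore $T^{-1}f-f$, and the $j$th of them vanishes. Replacing $f$ by $Tf$ gives $(Tf)_j=f_j$ for all $f$. Thus $E(f_l(X_l)|X_j)=0$ for all centered $f_l$ with $l\ne j$, which is the claimed independence. □

### A.3. Proof of Theorem 2

We find observations that form a block of $\theta_1$ on their own, and at which the other oracle fits are too large.

*Step 1: random walks.* Let $S_k$ be the partial sums of i.i.d. copies of $\varepsilon$, or of $-\varepsilon$. We use Harris' inequality [8]: events that are all increasing, or all decreasing, in independent variables are positively correlated. We also use the classical bound for centered walks with finite positive variance [4, Sections XII.7 and XVIII.5],
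$$P(S_1\le0,\dots,S_k\le0)\le Ck^{-1/2}.\tag{23}$$
It implies that, for some $\alpha_0>0$,
$$P(S_k\le-\alpha k\text{ for all }k\le N)\ge cN^{-1/2}\qquad\text{if }0\le\alpha\le\alpha_0N^{-1/2}.\tag{24}$$
To see this, put $Z_k=S_k+\alpha k$ and let $\tau$ be the first $k$ with $Z_k>0$. By (23), $E(\tau\wedge N)\le C\sqrt N$. For small $\alpha_0$, Wald's identities give
$$E(-Z_N;\tau>N)\ge E(S_1)_+-\alpha E(\tau\wedge N)\ge c,\qquad E(Z_N^2;\tau>N)\le ES_{\tau\wedge N}^2\le C\sqrt N.$$
The Cauchy–Schwarz inequality yields (24).

Kolmogorov's inequality on dyadic ranges shows that, for each $c'>0$ and all sufficiently large constants $A$,
$$P(S_k\le c'k^2/n\ \ \forall k>An^{2/3})\ge\tfrac12,\qquad P(S_k\le An^{1/3}+c'k^2/n\ \ \forall k)\ge\tfrac12.\tag{25}$$

*Step 2: the design.* For large $n$, with probability at least $1/2$ the design satisfies (14), the bound of Lemma 3(a), and the following condition. There is a set $\mathcal I$ of at least $cn$ observations in $[1/4,3/4]^d$ whose steps, and the steps of whose two neighbors, have length at least $c/n$ in every coordinate. The last condition follows from Markov's inequality, because the expected number of steps shorter than $t/n$ is at most $Ctn$.

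We condition on such a design. Since $\gamma=1$, values of $m_j$ that are $k\ge\sqrt n$ ranks apart differ by between $ck/n$ and $Ck/n$. Put $a=\kappa n^{-1/3}$, with $\kappa\in(0,1)$ chosen below, and $\pi_n=P(|\varepsilon|\le a)\ge cn^{-\nu/3}$.

Label observations by their rank in $X_1$ and put $y_i=\mu_i+\varepsilon_i$. For $i\in\mathcal I$ let $E_i$ be the event
$$|\varepsilon_i|\le a,\qquad\bar y[u,i-1]\le\mu_i-2a\ \ \forall u<i,\qquad\bar y[i+1,v]\ge\mu_i+2a\ \ \forall v>i.$$
On $E_i$, the separate isotonic fits to $[1,i-1]$, $\{i\}$ and $[i+1,n]$ join to a monotone vector, which must be $\theta_1$. So $\theta_1$ equals $y_i$ at $i$, is at most $\mu_i-2a$ to the left of $i$, and is at least $\mu_i+2a$ to the right. Let $F_i$ be the event that $e_l(X_l^i)\ge a$ for all $l\ge2$.

*Step 3: the first moment.* Let $J$ be the $1$-run of radius $\lceil n^{3/4}\rceil$ around $i$. Define $E_i'$ like $E_i$, but with $u,v\in J$. Then $E_i'\cap\Omega\subset E_i$, because $ck/n-Bk^{-1/2}\ge2a$ for $k\ge n^{3/4}$.

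For some $c_1>0$ we have $\sum_{r=1}^k(\mu_i-\mu_{i-r})\ge2c_1k^2/n$ when $k\ge M$, and likewise on the right of $i$. Take $A\ge1$ from (25) with $c'=c_1$, and put $N=\lceil An^{2/3}\rceil$. Choose $\kappa$ so small that $2a\le\alpha_0N^{-1/2}$ and $2a\le c_1N/n$.

The left condition in $E_i'$ holds if the partial sums of the errors to the left of $i$ satisfy $S_k\le-2ak$ for $k\le N$ and $S_k\le c_1k^2/n$ for $k>N$. By (24), (25) and Harris' inequality, this has probability at least $cn^{-1/3}$. The right condition is treated in the same way. Hence $P(E_i')\ge c\pi_nn^{-2/3}$.

Let $\varepsilon'$ be obtained by replacing the errors in $J$ by independent copies. This is an i.i.d. vector that is independent of $E_i'$. Fix $l\ge2$, and for this paragraph count ranks in $X_l$ with observation $i$ at position $0$. By (11), $e_l(X_l^i)\ge a$ holds if $m_l+\varepsilon-m_l(X_l^i)-a$ has a nonnegative sum over $[-M,v]$ for every $v\ge0$. The nonrandom part of this sum is at least $cv^2/n-Cn^{1/3}$. By Lemma 3(a), the run $[-M,v]$ contains at most $\lambda_nn^{-1/4}(M+v)$ members of $J$. So it is very likely that, for all $v$,
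$$|(\varepsilon-\varepsilon')[-M,v]|\le\lambda_nn^{-1/8}(M+v)^{1/2}=o(n^{1/3}+v^2/n).$$
On this event it suffices that $\varepsilon'[-M,v]\ge C_2n^{1/3}-c_2v^2/n$ for all $v\ge0$, with suitable constants $C_2,c_2>0$. This condition has probability at least $c$, by the central limit theorem for $\varepsilon'[-M,0]$ and (25) for $-\varepsilon'[1,v]$.

The $d-1$ conditions so obtained are increasing in $\varepsilon'$. Harris' inequality and independence from $E_i'$ give
$$P(E_i\cap F_i)\ge c\pi_nn^{-2/3}.\tag{26}$$
The failure probabilities of the very likely events are negligible here, because $\pi_n\ge cn^{-1/3}$.

*Step 4: the second moment.* Choose $k_0=\lfloor c_3n^{2/3}\rfloor$ with $c_3>0$ so small that $\mu$ increases by less than $a$ over $2k_0$ ranks. If $i<i'\le i+2k_0$, then $E_i$ and $E_{i'}$ are disjoint. Indeed, at $i'$ the first event forces $\theta_1\ge\mu_i+2a$, while the second forces $\theta_1\le\mu_{i'}+a$.

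On $E_i$ we have $|\varepsilon_i|\le a$, the first $k_0$ partial sums of errors to the left are nonpositive, and the first $k_0$ to the right are nonnegative. By (23) this larger event has probability at most $C\pi_nn^{-2/3}$. The larger events for $i$ and $i'$ are independent when $|i-i'|>2k_0$.

Put $W=\sum_{i\in\mathcal I}1(E_i\cap F_i)$ and $N_0=\pi_nn^{1/3}\ge c$. We have shown that $EW\ge cN_0$ and $EW^2\le C(N_0+N_0^2)$. The Paley–Zygmund inequality gives $P(W\ge cN_0)\ge c$. By Step 2 this also holds unconditionally.

*Step 5: conclusion.* Put $\Lambda_j=\widehat m_j-\widehat m_j^{OR}$ and $\Lambda_0=\widehat m_0-m_0-\sum_j\int\theta_j$. Then
$$Y-\widehat f=\eta_1-\sum_{l\ge2}e_l-\sum_{j\ge1}\Lambda_j-\Lambda_0.\tag{27}$$
In the notation of A.1, $\Lambda_0=D_0+g_0+\sum_j\int\tilde g_j$. So $|\Lambda_0|\preceq n^{-1/2}+r_n$, and $|\Lambda_0|<a/2$ with probability tending to one. We work on this event.

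Let $E_i\cap F_i$ occur. Suppose that $|\Lambda_j(X_j^i)|<a/(2d)$ for all $j\ge1$, and that $|\Lambda_1|<a/(2d)$ at the two neighbors of $i$ in coordinate $1$. The function $\theta_1$ jumps by at least $a$ on both sides of $i$, so $\{i\}$ is also a block of $\widehat m_1$. By (11) and (13), both $Y-\widehat f$ and $\eta_1$ vanish at $i$. This contradicts (27), because $\sum_{l\ge2}e_l(X_l^i)\ge a$.

Thus each of the $W$ observations yields, in some coordinate $j$, a step of length at least $c/n$ on which $|\Lambda_j|\ge a/(2d)$. By (14) this step lies in $[1/5,4/5]$. Each step arises from at most three observations, so one coordinate has at least $W/(3d)$ such steps. With probability bounded away from zero, their total length is at least $cN_0/n\ge cn^{-(2+\nu)/3}$. □
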